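\documentclass{article}

\usepackage{hyperref}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Xrec}{X^{\text{rec}}}

\begin{document}

\title{The First-Order Complexity of Minimizing\\ Quantum R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many gradient evaluations a deterministic method needs to minimize the quantum relative entropy in its second argument. Over the convex hull of $d$ states, the answer is $\Theta((d/\varepsilon)^{1/3})$ for errors $\varepsilon$ down to nearly $d^{-1/2}$. Over the image of a channel with input dimension $d$, it is $\Theta(\sqrt d)$ for every fixed error. In the commutative case, by contrast, $O(\varepsilon^{-1}\log d)$ evaluations suffice. Our results extend to Petz and sandwiched R\'enyi divergences, and the upper bounds are attained by Polyak-type level methods that do not use the optimal value.
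\end{abstract}

\section{Introduction} \label{sec_intro}

Let $\rho$ be a quantum state, $\Phi$ a quantum channel, and $D$ the quantum relative entropy or a quantum R\'enyi divergence. We study the problem
\begin{equation}
f^\star = \inf_{X \in \cX} f(X), \qquad f(X) \coloneqq D(\rho \,\|\, \Phi(X)). \tag{P} \label{eq_problem}
\end{equation}
In the \emph{matrix setup}, $\cX$ is the set of positive definite $d \times d$ density matrices. In the \emph{simplex setup}, $\cX$ contains only the diagonal ones, so that $\Phi(X)$ ranges over the mixtures of $d$ given states. In general, $f$ is neither Lipschitz nor smooth.

Problems of this kind led \citet{YouLi} to study mirror descent with Polyak-type step sizes. Their motivating examples were portfolio selection, Poisson inverse problems, quantum state tomography, and the minimization of quantum R\'enyi divergences \citep{YouChengLi}. They proved asymptotic convergence without knowledge of $f^\star$, but gave no rate. There are two reasons to ask for the true complexity of \eqref{eq_problem}.
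\begin{enumerate}
\item The first three examples correspond to the relative entropy with $\rho$ and all outputs of $\Phi$ diagonal. For them, the method of \citet{Cover} and its matrix version reach error $\varepsilon$ in $O(\varepsilon^{-1}\log d)$ iterations \citep{Iusem,Lin}. The same rate has since been proved for wider classes of logarithmically homogeneous functions \citep{Zhao,ChuLi}, so one may hope that it holds for \eqref{eq_problem}.
\item Without commutativity, the best first-order guarantees we know are linear in $d$. They come from mirror descent with the logarithmic barrier \citep{He,DeMarchi} and from the barrier subgradient method \citep{Nesterov}. The gap between $\log d$ and $d$ matters, because $d$ is typically at least exponential in the number of qubits.
\end{enumerate}

We show that the answer is neither $\log d$ nor $d$, and that it differs between the two setups. Call $D$ \emph{admissible} if it is the relative entropy (order $\alpha = 1$), a Petz divergence of order $\alpha \in (0,2]$, or a sandwiched divergence of order $\alpha \in (1/2,\infty)$. Let $\mathcal{N}(d,\varepsilon)$ be the least number of evaluations of $(f,\nabla f)$ with which a deterministic algorithm solves every instance of \eqref{eq_problem} to error $\varepsilon$.

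\begin{thm} \label{thm_main}
Fix an admissible divergence of order $\alpha$.
\begin{enumerate}[(i)]
\item In the simplex setup, if $\alpha \le 2$, then
\[
\mathcal{N}(d,\varepsilon) = \Theta\big((d/\varepsilon)^{1/3}\big) \quad \text{for } d^{-1/2}\log^{3/2} d \le \varepsilon \le 1 .
\]
\item In the matrix setup, $\mathcal{N}(d,\varepsilon) = \Theta(\sqrt d)$ for every fixed $\varepsilon \in (0,1]$. For the Petz divergence of order two, $\mathcal{N}(d,\varepsilon)$ equals $\sqrt{d/\varepsilon}$ up to a factor $O(\log(2/\varepsilon))$ for $d^{-1/3}\log^{4/3} d \le \varepsilon \le 1$.
\end{enumerate}
\end{thm}

Theorem \ref{thm_main} combines the lower bounds of Theorem \ref{thm_lower} with the upper bounds of Theorems \ref{thm_first} and \ref{thm_second}. In particular, no mirror map, step size rule, or acceleration scheme can carry the commutative guarantee over to \eqref{eq_problem}.

The lower bound technique has two further consequences, proved in Appendix \ref{app_further}. First, the framework of \citet{ChuLi} omits one range of its parameters; we show that the complexity is at least a power of $d$ throughout that range. Second, a deterministic algorithm that solves $\ell_\infty$ regression in $\mathbb{R}^d$ by reweighted least squares needs $\Omega((d/\log d)^{1/3})$ solves for a constant-factor approximation. Thus the exponent $1/3$ of \citet{Christiano} and \citet{EneVladu} is optimal in that model. \citet{Carmon} proved an analogous statement for a different oracle, which minimizes over small balls.

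Our lower bounds use a resisting oracle in the sense of \citet{NY}. The usual maximum of affine functions is unavailable, because every objective in \eqref{eq_problem} is analytic. We instead hide the undiscovered part of the channel through an exact cancellation. The recent lower bounds for entropy-smooth functions \citep{Aguirre} and positive linear programs \citep{Diakonikolas} address the dependence on $\varepsilon$ for classes whose complexity is polylogarithmic in $d$.

The work closest to our upper bounds is that of \citet{EneVladu}, who solve $\ell_1$ and $\ell_\infty$ regression in $\tilde O(d^{1/3}\varepsilon^{-2/3} + \varepsilon^{-2})$ iterations. We borrow their idea of only increasing the weights. From \citet{Christiano} we borrow the idea of charging large gradients to an energy. The square-root multiplicative update is classical in optimal design \citep{Torsney}, and the adjustment of the target level follows the spirit of \citet{Goffin} and \citet{YouLi}. To these we add a concavity property that replaces the least-squares structure, a regularizer that gives the optimal dependence on $\varepsilon$, and a different update for the matrix setup.

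Our lower bounds concern deterministic algorithms and worst-case channels. They leave room for faster methods that use randomness, the explicit description of $\Phi$, or special channels such as those in \citep{YouChengLi}. For sandwiched orders $\alpha > 2$ in the simplex setup, we only place the complexity between $d^{1/3}$ and $d^{1/2}$.

\section{Problem Formulation and Useful Facts}

\subsection{Problem Formulation}

Let $d \ge 2$. Denote by $\cK$ the cone of $d \times d$ Hermitian positive definite matrices in the matrix setup. In the simplex setup, $\cK$ is its diagonal subcone, which we identify with $(0,\infty)^d$. Then $\cX = \{X \in \cK : \tr X = 1\}$. We write $\ip{A}{B} = \tr(A^*B)$ and use $\preceq$ for the semidefinite order.

A channel is a completely positive trace-preserving linear map. We always assume $\Phi(I) \succ 0$. For $\sigma \succ 0$ and $\alpha \ne 1$, put
\[
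D(\rho\|\sigma) = \frac{1}{\alpha-1}\log \tr\Big[\big(\rho^{\frac{\alpha}{2z}}\sigma^{p}\rho^{\frac{\alpha}{2z}}\big)^z\Big], \qquad p \coloneqq \frac{1-\alpha}{z}.
\]
The Petz divergence has $z = 1$, and the sandwiched divergence has $z = \alpha$. The relative entropy is $D(\rho\|\sigma) = \tr\rho(\log\rho - \log\sigma)$, for which we set $p = 0$. Every admissible divergence has $p \in [-1,1)$.

An algorithm chooses queries $X_1, X_2, \ldots \in \cK$, each as a function of the previous answers, and receives the exact values $f(X_t)$ and $\nabla f(X_t)$. Because $f(tX) = f(X) - \log t$, a query at $X$ is equivalent to a query at $X/\tr X$. The error of the algorithm is $\min_t f(X_t/\tr X_t) - f^\star$; its output counts as a query.

\subsection{Assumptions}

Our algorithms use only the following properties of $f$. Write $\varphi \coloneqq e^{-f}$.

\begin{assumpt} \label{as_convex}
The function $f \colon \cK \to \mathbb{R}$ is convex and differentiable, and $f(tX) = f(X) - \log t$ for all $t > 0$.
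\end{assumpt}

The first algorithm also needs the next assumption.

\begin{assumpt} \label{as_inverse}
The function $Y \mapsto f(Y^{-1})$ is concave on $\cK$.
\end{assumpt}

For the second algorithm, a weaker condition suffices.

\begin{assumpt} \label{as_onesided}
There is a known $L \ge 1$ such that
\[
\varphi(X+\Delta) \ge \varphi(X) + \frac{\ip{\nabla\varphi(X)}{\Delta}}{1+Ls} \quad \text{whenever } 0 \preceq \Delta \preceq sX .
\]
\end{assumpt}

The following lemma is proved in Appendix \ref{app_renyi}.

\begin{lem} \label{lem_renyi}
For every admissible divergence, the objective in \eqref{eq_problem} satisfies Assumption \ref{as_convex}, and Assumption \ref{as_onesided} with $L = \alpha+1$. If $\alpha \le 2$, it also satisfies Assumption \ref{as_inverse}.
\end{lem}

\subsection{Useful Facts}

\begin{lem} \label{lem_homogeneous}
A continuous quasi-concave function $\chi \colon \cK \to (0,\infty)$ that is homogeneous of degree one is concave and non-decreasing. Consequently, under Assumption \ref{as_convex}, we have $\nabla\varphi(X) \succeq 0$, $f(I/d) - f^\star \le \log d$, and
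\begin{equation}
\varphi(Y) \le \ip{\nabla\varphi(X)}{Y}, \quad \forall X, Y \in \cK, \label{eq_majorant}
\end{equation}
with equality when $Y = X$.
\end{lem}

\begin{proof}
The matrix $(X+Y)/(\chi(X)+\chi(Y))$ is a convex combination of $X/\chi(X)$ and $Y/\chi(Y)$. Hence $\chi(X+Y) \ge \chi(X)+\chi(Y)$, which gives concavity and monotonicity. Now take $\chi = \varphi$. Concavity and Euler's identity give \eqref{eq_majorant}. Finally, $\varphi(X) \le \varphi(I) = d\,\varphi(I/d)$ on $\cX$.
\end{proof}

\begin{lem} \label{lem_minorant}
Under Assumptions \ref{as_convex} and \ref{as_inverse},
\begin{equation}
\varphi(Y) \ge \varphi(X) + \ip{\nabla\varphi(X)}{X - XY^{-1}X}, \quad \forall X, Y \in \cK . \label{eq_minorant}
\end{equation}
In particular, Assumption \ref{as_onesided} holds with $L = 1$.
\end{lem}

\begin{proof}
The function $Z \mapsto \varphi(Z^{-1})$ is convex, and its gradient at $X^{-1}$ is $-X\nabla\varphi(X)X$. This gives \eqref{eq_minorant}. If $\Delta = X^{1/2}AX^{1/2}$ with $0 \preceq A \preceq sI$, then
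\[
X - X(X+\Delta)^{-1}X = X^{1/2}A(I+A)^{-1}X^{1/2} \succeq \Delta/(1+s). \qedhere
\]
\end{proof}

Both algorithms use the outer loop in Algorithm \ref{alg_level}. It calls a \emph{level test}, which receives a level $\hat f$ and a tolerance $\delta > 0$, and either fails or returns some $X \in \cX$ with $f(X) \le \hat f$. We call the test \emph{valid} if it never fails when $f^\star < \hat f - \delta$.

\begin{algorithm}[t]
\caption{Outer loop}
\label{alg_level}
\begin{algorithmic}[1]
\STATE $\Xrec \leftarrow I/d$ and $\delta_1 \leftarrow (\log d)/3$.
\FORALL{$l \in \mathbb{N}$}
\STATE Run the level test with $\hat f = f(\Xrec) - \delta_l$ and $\delta = \delta_l$.
\STATE If the test returns a point $X$, set $\Xrec \leftarrow X$.
\STATE $\delta_{l+1} \leftarrow 2\delta_l/3$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem} \label{lem_level}
Suppose that Assumption \ref{as_convex} holds and that the test is valid and makes at most $N(\delta)$ queries. Then Algorithm \ref{alg_level} reaches error $\varepsilon$ within $1 + \sum_{l : \delta_l > \varepsilon/3} N(\delta_l)$ queries.
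\end{lem}

\begin{proof}
It suffices to show that $f(\Xrec) - f^\star \le 3\delta_l$ at the start of round $l$. For $l = 1$, this is Lemma \ref{lem_homogeneous}. A successful test lowers $f(\Xrec)$ by at least $\delta_l$. A failed test shows that $f^\star \ge f(\Xrec) - 2\delta_l$. In both cases, the error after the round is at most $2\delta_l = 3\delta_{l+1}$.
\end{proof}

Within a level test, we use the notation
\[
\psi \coloneqq e^{\hat f - \delta/2}\varphi, \qquad b \coloneqq 1 - e^{-\delta/2}, \qquad \gamma \coloneqq \min\{\delta/4, 1\}.
\]
Being a positive multiple of $\varphi$, the function $\psi$ satisfies the same inequalities. Moreover,
\begin{align}
f(X/\tr X) > \hat f \quad &\Longrightarrow \quad \psi(X) \le (1-b)\tr X, \label{eq_fail}\\
f^\star < \hat f - \delta \quad &\Longrightarrow \quad \psi(\bar X) \ge e^{\delta/2} \ge (1+\gamma)^2 \text{ for some } \bar X \in \cX . \label{eq_promise}
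\end{align}
Note that $b \ge \delta/5$ for $\delta \le 4$. Both validity proofs end with the following count.

\begin{lem} \label{lem_count}
Let $a, C > 0$ and $1 \ge \Psi_1 \ge \Psi_2 \ge \cdots \ge 0$. Let $h_k \ge 0$ satisfy $\sum_k h_k \le S$. Then the number of indices $k$ with
\[
\gamma + \Psi_k^a \le C(\Psi_k - \Psi_{k+1}) + h_k
\]
is at most $2S/\gamma + C\int_0^1 (\gamma/2 + t^a)^{-1}\,dt$.
\end{lem}

\begin{proof}
At most $2S/\gamma$ indices have $h_k > \gamma/2$. Each other index under consideration satisfies
\[
\frac1C \le \frac{\Psi_k - \Psi_{k+1}}{\gamma/2 + \Psi_k^a} \le \int_{\Psi_{k+1}}^{\Psi_k}\frac{dt}{\gamma/2+t^a}.
\]
Summing over these indices proves the lemma.
\end{proof}

\section{Lower Bounds}

\subsection{Statement}

\begin{thm} \label{thm_lower}
Fix an admissible divergence, a deterministic algorithm, and an integer $1 \le k \le \sqrt d/2$. There are a pure state $\rho$ on $\mathbb{C}^{k+1}$ and a channel $\Phi$ such that the error after $k$ queries is at least
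\[
\log\Big(1 + \frac{d}{17k^3}\Big) \text{ in the simplex setup}, \qquad
\log\Big(1 + \frac{d}{9k^2}\Big) \text{ in the matrix setup}.
\]
For the Petz divergence of order two, the second bound holds for all $1 \le k \le d/6$.
\end{thm}

The point $I/d$ already has error at most $\log d$. Theorem \ref{thm_lower} shows that $d^{1/4}$ queries, for instance, improve this guarantee by only a constant factor.

The adversary answers each query with a spike of height $H$ in a direction where the query has weight $O(1/d)$. To hide later spikes, it adds a flat component with the same energy, which is of order $H^2/d$. These components accumulate to a total of order $kH^2/d$. The average of the $k$ spikes has height $H/k$ in the simplex setup and $H/\sqrt k$ in the matrix setup. This difference produces the two exponents.

\subsection{Proof of Theorem \ref{thm_lower}}

Assume without loss of generality that the queries lie in $\cX$. Let $\rho = e_1e_1^*$. Then
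\[
D(\rho\|\sigma) = -\log m_p(\sigma), \qquad m_p(\sigma) \coloneqq (e_1^*\sigma^pe_1)^{1/p},
\]
with $m_0(\sigma) \coloneqq \exp(e_1^*(\log\sigma)e_1)$. The quantity $m_p(\sigma)$ is a weighted power mean of the eigenvalues of $\sigma$, so it is non-decreasing in $p$.

\paragraph{Step 1: The spikes.}
Define a vector $v_0 \in \mathbb{C}^d$, a projector $P$, and a height $H > 0$ by
\begin{align*}
\text{simplex setup:} \quad & v_0 = (1,\ldots,1)^\top, && P = I, && H = d/(16k^2);\\
\text{matrix setup:} \quad & v_0 = (1,0,\ldots,0)^\top, && P = I - v_0v_0^*, && H^2 = d/(8k).
\end{align*}
On receiving $X_t$, the adversary chooses a non-zero vector $v_t$ with
\begin{equation}
v_r^*X_sv_t = 0, \quad \forall\, 0 \le r < t, \ 1 \le s \le t, \label{eq_orthogonal}
\end{equation}
and defines $\eta_t > 0$ by
\begin{equation}
\eta_t^2\tr(X_tP) = H^2v_t^*X_tv_t . \label{eq_balance}
\end{equation}

In the simplex setup, at least $d/2 \ge 2k^2$ diagonal entries of $X_t$ are at most $2/d$. Among the corresponding coordinates, choose a set $S_t$ of size $2k$ disjoint from $S_1,\ldots,S_{t-1}$. The real vectors $v$ supported on $S_t$ with $v_0^*X_sv = 0$ for all $s \le t$ form a subspace of dimension at least $k$. Its orthogonal projector $Q$ therefore has a diagonal entry $Q_{i_ti_t} \ge 1/2$ with $i_t \in S_t$. Put $v_t = Qe_{i_t}/Q_{i_ti_t}$, so that $v_t(i_t) = 1$ and $\norm{v_t}_2^2 \le 2$. For $r \ge 1$, condition \eqref{eq_orthogonal} holds because the supports are disjoint and $X_s$ is diagonal. By \eqref{eq_balance}, $\eta_t^2 \le 4H^2/d$.

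In the matrix setup, consider the vectors orthogonal to $v_r$ and $X_sv_r$ for all $0 \le r < t$ and $1 \le s \le t$. They form a subspace of the range of $P$ of dimension at least $d - k - k^2 \ge d/2$. This subspace contains a unit vector $v_t$ with $v_t^*X_tv_t \le 2\tr(X_tP)/d$. Then $v_0,\ldots,v_t$ are orthonormal and $\eta_t^2 \le 2H^2/d$.

\paragraph{Step 2: The channel.}
We work with $d \times (1+kd)$ matrices, viewed as one column followed by $k$ square blocks. Equip them with the inner product $\ip{A}{B}_X \coloneqq \tr(A^*XB)$ and the associated norm $\norm{\cdot}_X$. Let $[v]$ have first column $v$, let $P_t$ have $t$-th block $P$, and let both vanish elsewhere. Define
\[
W_t \coloneqq [v_0 + Hv_t] + \eta_tP_t + 2\sum_{s<t}\eta_sP_s .
\]
For a number $M \ge 1$ to be fixed in Step 4, put
\[
Z_1 \coloneqq W_1, \qquad Z_t \coloneqq M(W_t - W_{t-1}) \quad (2 \le t \le k).
\]
Let $\Gamma(X)$ be the $k \times k$ Gram matrix with entries $\ip{Z_r}{Z_t}_X$. We have $\Gamma(X) = \sum_j C_j^*XC_j$, where $C_j$ collects the $j$-th columns of $Z_1,\ldots,Z_k$. Hence $\Gamma$ is completely positive. The vectors $v_0,\ldots,v_k$ are linearly independent, by \eqref{eq_orthogonal} with $s = 1$. So are the $Z_t$, and thus $\Gamma(I) \succ 0$.

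By Step 1, there is a constant $\Lambda$, depending only on $d$ and $k$, with $\sum_t\norm{Z_t}_I^2 \le M^2\Lambda$. With $c \coloneqq 1/(2M^2\Lambda)$, the map
\[
\Phi(X) \coloneqq c\,\Gamma(X) \oplus \big(\tr X - c\tr\Gamma(X)\big)
\]
is a channel with $\Phi(I) \succ 0$. The corresponding objective is
\[
f(X) = -\log c - \log m_p(\Gamma(X)).
\]
The leading $s \times s$ block $\Gamma_s$ of $\Gamma$ is determined by the first $s$ queries. The adversary answers the $s$-th query with the value and gradient of $-\log c - \log m_p(\Gamma_s(\cdot))$ at $X_s$.

\paragraph{Step 3: The answers are exact.}
We claim that
\begin{equation}
\ip{W_r}{W_t - W_{t-1}}_{X_s} = 0, \quad \forall\, 1 \le r \le s < t \le k . \label{eq_block}
\end{equation}
Put $A_j^\pm \coloneqq \eta_jP_j \pm H[v_j]$, so that $W_t - W_{t-1} = A_t^+ + A_{t-1}^-$. If $j > r$ and $j \ge s$, then $\ip{W_r}{A_j^\pm}_{X_s} = 0$ by \eqref{eq_orthogonal}, because the $j$-th block of $W_r$ vanishes. The only remaining term arises when $r = s = t-1$. For it, \eqref{eq_orthogonal} and \eqref{eq_balance} give
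\[
\ip{W_s}{A_s^-}_{X_s} = \eta_s^2\tr(X_sP) - H^2v_s^*X_sv_s = 0 .
\]
This proves \eqref{eq_block}.

It follows that $\Gamma(X_s)$ is block diagonal, with first block $\Gamma_s(X_s)$. Hence the reported value equals $f(X_s)$. For the gradient, recall the formula for the derivative of a matrix function $g$ at $\sigma$ in a direction $E$ \citep[Theorem V.3.3]{BhatiaMA}: in an eigenbasis of $\sigma$, it is the entrywise product of $E$ with the matrix of divided differences of $g$. Choose an eigenbasis of $\Gamma(X_s)$ that respects the two blocks. Since $e_1$ belongs to the first block, the derivative of $e_1^*g(\Gamma(X))e_1$ at $X_s$ equals that of $e_1^*g(\Gamma_s(X))e_1$. Taking $g(\lambda) = \lambda^p$ or $g = \log$ shows that the reported gradient equals $\nabla f(X_s)$. Therefore $X_1,\ldots,X_k$ are the queries of the algorithm on the fixed instance $(\rho,\Phi)$.

\paragraph{Step 4: The values at the queries.}
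By \eqref{eq_orthogonal} and \eqref{eq_balance},
\[
\norm{W_t}_{X_t}^2 = v_0^*X_tv_0 + \Big(2\eta_t^2 + 4\sum_{s<t}\eta_s^2\Big)\tr(X_tP) \le U,
\]
where $U \coloneqq 1 + 16kH^2/d = 1 + H/k$ in the simplex setup and $U \coloneqq 1$ in the matrix setup. Let $y = e_1 + (e_2 + \cdots + e_t)/M$ and $\sigma = \Gamma(X_t)$. Then $y^*\sigma y = \norm{W_t}_{X_t}^2 \le U$ and $\sigma \preceq M^2\Lambda I$. With $q \coloneqq \max\{p, 1/2\} < 1$, we write
\begin{align*}
m_p(\sigma)^{q/2} &\le \norm{\sigma^{q/2}e_1}_2 \\
&\le \norm{\sigma^{q/2}y}_2 + \norm{\sigma^{q/2}(e_1-y)}_2 \\
&\le (1 + k/M^2)^{(1-q)/2}\,U^{q/2} + \sqrt k\,\Lambda^{q/2}M^{q-1}.
\end{align*}
The first line uses $m_p \le m_q$. The last uses Jensen's inequality in the form $y^*\sigma^qy \le \norm{y}_2^{2(1-q)}(y^*\sigma y)^q$. The final bound does not depend on the queries and tends to $U^{q/2}$ as $M \to \infty$. Thus, for any $\xi > 0$, we can fix $M$ before the first query so that
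\begin{equation}
m_p(\Gamma(X_t)) \le (1+\xi)U, \quad \forall t \le k . \label{eq_query_values}
\end{equation}

\paragraph{Step 5: A better point.}
For every $X \in \cK$,
\begin{equation}
m_p(\Gamma(X)) \ge m_{-1}(\Gamma(X)) = \min_{y : y_1 = 1} y^*\Gamma(X)y = \min_{W \in \aff\{W_1,\ldots,W_k\}}\norm{W}_X^2, \label{eq_schur}
\end{equation}
where the affine hull is complex. The first column of any such $W$ is $w = v_0 + H\sum_t\lambda_tv_t$ with $\sum_t\lambda_t = 1$, and $\norm{W}_X^2 \ge w^*Xw$.

In the simplex setup, let $\bar X$ be the uniform distribution on $\{i_1,\ldots,i_k\}$. Then
\[
w^*\bar Xw = \frac1k\sum_t\lvert 1 + H\lambda_t\rvert^2 \ge (1+H/k)^2 = \Big(1 + \frac{d}{16k^3}\Big)U .
\]
In the matrix setup, let $\bar X$ be the projector onto $\bar w = v_0 + (H/k)\sum_{t \ge 1}v_t$. Since $\bar w^*w = \norm{\bar w}_2^2 = 1 + H^2/k$, we have
\[
w^*\bar Xw = 1 + H^2/k = \Big(1 + \frac{d}{8k^2}\Big)U .
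\]
Apply \eqref{eq_schur} at $X = (1-\xi)\bar X + \xi I/d$ and compare with \eqref{eq_query_values}. For $\xi$ small enough, this gives the two stated bounds.

\paragraph{Step 6: The Petz divergence of order two.}
Here $p = -1$, so \eqref{eq_schur} holds with equality. Let $\hat W_s$ minimize $\norm{\cdot}_{X_s}$ over $\aff\{W_1,\ldots,W_s\}$, and let $\hat w_s$ be its first column. The function $m_{-1}(\Gamma_s(\cdot))$ has value $\norm{\hat W_s}_{X_s}^2$ and gradient $\hat W_s\hat W_s^*$ at $X_s$. The answers are therefore exact provided that $\hat W_s$ also minimizes $\norm{\cdot}_{X_s}$ over the full affine hull. This means that
\begin{equation}
\ip{\hat W_s}{A_t^+ + A_{t-1}^-}_{X_s} = 0, \quad \forall t > s . \label{eq_weak}
\end{equation}

In Step 1, now require only that $v_t$ be orthogonal to $v_r$ and $X_tv_r$ for $0 \le r < t$, and to $X_s\hat w_s$ for $s < t$. These are at most $3k \le d/2$ conditions. The last family gives $\ip{\hat W_s}{A_j^\pm}_{X_s} = 0$ for $j > s$. The second family and \eqref{eq_balance} give $\ip{W_r}{A_s^-}_{X_s} = 0$ for all $r \le s$, as in Step 3. Hence \eqref{eq_weak} holds. The $v_t$ are still orthonormal and $v_0^*X_tv_t = 0$, so Steps 2, 4, and 5 remain valid. This completes the proof.

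\section{First Algorithm}

\subsection{Algorithm and Convergence Guarantee}

Algorithm \ref{alg_first} is our level test for the simplex setup. It works with unnormalized vectors and never decreases a coordinate. All operations on vectors are entrywise.

\begin{algorithm}[t]
\caption{Level test for the simplex setup}
\label{alg_first}
\begin{algorithmic}[1]
\REQUIRE $\hat f \in \mathbb{R}$ and $\delta > 0$.
\STATE $R \leftarrow 3d(b^{-1/3}-1)$ and $\ell \leftarrow \log_2(18/\gamma^2)$.
\STATE $N \leftarrow 2 + \lfloor 49R^{1/3}\gamma^{-2/9} + 6\ell/\gamma\rfloor$ and $x_1 \leftarrow (1,\ldots,1)$.
\FOR{$k = 1,\ldots,N$}
\STATE If $f(x_k/\norm{x_k}_1) \le \hat f$, return $x_k/\norm{x_k}_1$.
\STATE $x_{k+1} \leftarrow x_k\max\big\{1, \big(\nabla\psi(x_k) + x_k^{-3/4}\big)^{1/2}\big\}$.
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\begin{thm} \label{thm_first}
Suppose that Assumptions \ref{as_convex} and \ref{as_inverse} hold in the simplex setup. For every $\varepsilon \in (0,1]$, Algorithm \ref{alg_level} with the test in Algorithm \ref{alg_first} reaches error $\varepsilon$ within
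\[
O\big((d/\varepsilon)^{1/3} + \varepsilon^{-1}\log(2/\varepsilon)\big)
\]
queries.
\end{thm}

The method needs neither $f^\star$ nor $\varepsilon$. Apart from the query, an iteration costs $O(d)$ operations.

\subsection{Proof of Theorem \ref{thm_first}}

We first show that an analogue of \eqref{eq_majorant} holds for the square root of the gradient. This is the source of the exponent $1/3$.

\begin{lem} \label{lem_sqrt}
For every $\bar x \in \cX$, there is a probability vector $\nu$ such that
\[
\sum_i\nu_i\sqrt{\partial_i\psi(x)} \ge \sqrt{\psi(\bar x)}, \quad \forall x \in \cK .
\]
\end{lem}

\begin{proof}
Let $g = \nabla\psi(x)$ and $\bar g = \nabla\psi(\bar x)$. By \eqref{eq_majorant} and \eqref{eq_minorant},
\[
\sum_ig_iy_i \ge \psi(y) \ge 2\psi(\bar x) - \sum_i\bar g_i\bar x_i^2/y_i, \quad \forall y \in \cK .
\]
Optimizing over $y$ gives $\sum_i\bar x_i\sqrt{\bar g_ig_i} \ge \psi(\bar x)$. The Cauchy--Schwarz inequality gives $\sum_i\bar x_i\sqrt{\bar g_i} \le \sqrt{\psi(\bar x)}$. Take $\nu_i$ proportional to $\bar x_i\sqrt{\bar g_i}$.
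\end{proof}

To prove validity, assume that $f^\star < \hat f - \delta$ and that the test fails. Write $x_{k+1,i} = (1+r_{k,i})x_{k,i}$, where $r_{k,i} \ge 0$, and put $\theta_k \coloneqq \sum_ix_{k,i}r_{k,i}^2$.

\begin{lem} \label{lem_energy_first}
We have $\sum_{k<N}\theta_k \le R$.
\end{lem}

\begin{proof}
Let $V(x) \coloneqq \psi(x) + \sum_i(4x_i^{1/4} - x_i)$. The function $\sum_i4x_i^{1/4}$ is convex in $x^{-1}$, so it also satisfies \eqref{eq_minorant}. Whenever $r_{k,i} > 0$, we have $\partial_i\psi(x_k) + x_{k,i}^{-3/4} = (1+r_{k,i})^2$. Therefore
\[
V(x_{k+1}) - V(x_k) \ge \sum_ix_{k,i}\Big((1+r_{k,i})^2\frac{r_{k,i}}{1+r_{k,i}} - r_{k,i}\Big) = \theta_k .
\]
It remains to note that $V(x_1) \ge 3d$ and that, by \eqref{eq_fail},
\[
V(x_N) \le d\max_{t>0}(4t^{1/4} - bt) = 3db^{-1/3}. \qedhere
\]
\end{proof}

Let $\theta \coloneqq R^{2/3}\gamma^{2/9}$, and call an iteration $k < N$ \emph{short} if $\theta_k \le \theta$. By Lemma \ref{lem_energy_first}, at most $R/\theta$ of the iterations $k < N$ are not short.

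Fix a short iteration $k$ and a coordinate $i$. Abbreviate $x = x_{k,i}$, $x_+ = x_{k+1,i}$, and $r = r_{k,i}$, so that $xr^2 \le \theta$. Define $h_{k,i} \coloneqq r$ if $\gamma/3 < r < 1$ and $x > \theta$, and $h_{k,i} \coloneqq 0$ otherwise. We claim that
\begin{equation}
r \le \gamma/3 + 4\sqrt\theta\,\big(x^{-1/2} - x_+^{-1/2}\big) + h_{k,i}. \label{eq_r}
\end{equation}
Only the cases $r \ge 1$ and $x \le \theta$ need an argument. In these cases $r \le \sqrt{\theta/x}\,\min\{r,1\}$, and the claim follows from $\min\{r,1\} \le 4(1 - (1+r)^{-1/2})$.

If $h_{k,i} > 0$, then $\theta < x < x_+ < 18\theta/\gamma^2$ and $h_{k,i} \le \log_2(x_+/x)$. Since $x_{k,i}$ is non-decreasing in $k$, the sum of $h_{k,i}$ over the short iterations is at most $\ell$.

Next, the update rule and the bound $x \ge 1$ give
\begin{equation}
\sqrt{\partial_i\psi(x_k)} \le \sqrt{(1+r)^2 - x^{-3/4}} \le 1 + r - \frac{x^{-3/4}}{2(1+r)} \le 1 + \frac{3r - x^{-3/4}}{2}. \label{eq_sqrt_g}
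\end{equation}
Let $\nu$ be given by Lemma \ref{lem_sqrt} for the point in \eqref{eq_promise}, and put $\Psi_k \coloneqq \sum_i\nu_ix_{k,i}^{-1/2}$. This sequence is non-increasing, and $\Psi_1 = 1$. For each short iteration, we write
\begin{align*}
2\gamma + \Psi_k^{3/2} &\le 2\gamma + \sum_i\nu_ix_{k,i}^{-3/4} \\
&\le 3\sum_i\nu_ir_{k,i} \\
&\le \gamma + 12\sqrt\theta\,(\Psi_k - \Psi_{k+1}) + 3\sum_i\nu_ih_{k,i}.
\end{align*}
The first line is Jensen's inequality. The second combines \eqref{eq_promise}, Lemma \ref{lem_sqrt}, and \eqref{eq_sqrt_g}. The third is \eqref{eq_r}.

Apply Lemma \ref{lem_count} with $a = 3/2$, $C = 12\sqrt\theta$, and $S = 3\ell$. Because
\[
\int_0^\infty\frac{dt}{\gamma/2 + t^{3/2}} \le 3(\gamma/2)^{-1/3} \le 4\gamma^{-1/3},
\]
we obtain
\[
N - 1 \le R/\theta + 48\sqrt\theta\,\gamma^{-1/3} + 6\ell/\gamma = 49R^{1/3}\gamma^{-2/9} + 6\ell/\gamma .
\]
This contradicts the definition of $N$, so the test is valid.

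For $\delta \le 4$, we have $R = O(d\delta^{-1/3})$, and hence $N = O((d/\delta)^{1/3} + \delta^{-1}\log(8/\delta))$. For $\delta > 4$, we have $N = O(1 + d^{1/3}e^{-\delta/6})$, and there are $O(\log\log(2d))$ such rounds. Summing over the geometric sequence $(\delta_l)$ in Lemma \ref{lem_level} proves the theorem.

\section{Second Algorithm}

\subsection{Algorithm and Convergence Guarantee}

Algorithm \ref{alg_second} is our level test for the matrix setup. Each iteration adds two positive semidefinite matrices to the iterate. The first, $\Delta_k$, increases an energy. The second, $E_k$, spends at most half of that gain to enlarge the iterate in the directions where the gradient is large.

\begin{algorithm}[t]
\caption{Level test for the matrix setup}
\label{alg_second}
\begin{algorithmic}[1]
\REQUIRE $\hat f \in \mathbb{R}$ and $\delta > 0$.
\STATE $s \leftarrow \gamma/L$, $R \leftarrow d\log(1/b)$, $B \leftarrow 4d/b^2$, and $X_1 \leftarrow I$.
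\STATE $N \leftarrow 2 + \big\lfloor 8\sqrt{R\log(1+2/\gamma)/s} + 4(4+\log B)^2/(s\gamma)\big\rfloor$.
\FOR{$k = 1,\ldots,N$}
\STATE If $f(X_k/\tr X_k) \le \hat f$, return $X_k/\tr X_k$.
\STATE $K_k \leftarrow X_k^{1/2}\big(\nabla\psi(X_k) + X_k^{-1} - (1+\gamma)I\big)X_k^{1/2}$.
\STATE Let $\Pi_k$ be the spectral projector of $K_k$ for its positive eigenvalues.
\STATE $J_k \leftarrow (s/4)\Pi_kK_k$, $\theta_k \leftarrow \tr J_k$, and $\Omega_k \leftarrow \big(I + \sqrt{\theta_k}X_k^{-1/2}\big)^{-1}$.
\STATE $\Delta_k \leftarrow sX_k^{1/2}\Pi_kX_k^{1/2}$ and $E_k \leftarrow \Omega_kJ_k\Omega_k$.
\STATE $X_{k+1} \leftarrow X_k + \Delta_k + E_k$.
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\begin{thm} \label{thm_second}
Suppose that Assumptions \ref{as_convex} and \ref{as_onesided} hold. For every $\varepsilon \in (0,1]$, Algorithm \ref{alg_level} with the test in Algorithm \ref{alg_second} reaches error $\varepsilon$ within
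\[
O\Big(L\sqrt{d/\varepsilon}\,\log(2/\varepsilon) + L\varepsilon^{-2}\log^2(d/\varepsilon)\Big)
\]
queries.
\end{thm}

Apart from the query, an iteration costs two eigendecompositions and a constant number of matrix products. The theorem also holds in the simplex setup, where all the matrices are diagonal.

\subsection{Proof of Theorem \ref{thm_second}}

Assume again that $f^\star < \hat f - \delta$ and that the test fails. Let $\bar X$ be the point in \eqref{eq_promise}. Since $\Omega_k^2 \preceq I$ and $\theta_k\Omega_kX_k^{-1}\Omega_k \preceq I$, we have $\tr E_k \le \theta_k$ and $\tr(X_k^{-1}E_k) \le 1$. In particular, $0 \preceq E_k \preceq X_k$.

\begin{lem} \label{lem_energy_second}
We have $\sum_{k<N}\theta_k \le R$ and $X_N \preceq BI$.
\end{lem}

\begin{proof}
Let $V(X) \coloneqq \psi(X) + \log\det X - \tr X$. Adding $\Delta_k$ to $X_k$ increases $\log\det$ by $\log(1+s)\tr\Pi_k$, which is at least $\ip{X_k^{-1}}{\Delta_k}/(1+\gamma)$. Together with Assumption \ref{as_onesided}, this gives
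\[
V(X_k+\Delta_k) - V(X_k) \ge \frac{\ip{\nabla\psi(X_k) + X_k^{-1} - (1+\gamma)I}{\Delta_k}}{1+\gamma} = \frac{4\theta_k}{1+\gamma} \ge 2\theta_k .
\]
Since $\psi$ and $\log\det$ are non-decreasing, adding $E_k$ lowers $V$ by at most $\tr E_k \le \theta_k$. Thus $V(X_{k+1}) - V(X_k) \ge \theta_k$.

Let $\lambda_1 \ge \cdots \ge \lambda_d$ be the eigenvalues of $X_N$. From $V(X_1) \ge -d$ and \eqref{eq_fail}, we get
\[
-d + \sum_{k<N}\theta_k \le V(X_N) \le \sum_i(\log\lambda_i - b\lambda_i).
\]
Each summand on the right is at most $\log(1/b) - 1$, which proves the first claim. Each is also at most $\log(2/b) - 1 - b\lambda_i/2$. Hence $b\lambda_1/2 \le d\log(2/b) \le 2d/b$, which proves the second.
\end{proof}

For $0 \preceq A \preceq I$, we have $A \preceq 2(I - (I+A)^{-1})$. Apply this to $A = (X_k+tI)^{-1/2}E_k(X_k+tI)^{-1/2}$ and use $X_{k+1} \succeq X_k + E_k$. For every $t \ge 0$, we obtain
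\begin{equation}
(X_k+tI)^{-1}E_k(X_k+tI)^{-1} \preceq 2\big[(X_k+tI)^{-1} - (X_{k+1}+tI)^{-1}\big]. \label{eq_resolvent}
\end{equation}
The next lemma replaces the telescoping of logarithms used in the simplex setup.

\begin{lem} \label{lem_log}
We have $\sum_{k<N}\ip{\bar X}{X_k^{-1/2}E_kX_k^{-1/2}} \le (4+\log B)^2/4$.
\end{lem}

\begin{proof}
Let $\norm{\cdot}_F$ denote the Frobenius norm, and put
\[
a_k \coloneqq \norm{\bar X^{1/2}X_k^{-1/2}E_k^{1/2}}_F, \qquad a_k(t) \coloneqq \norm{\bar X^{1/2}(X_k+tI)^{-1}E_k^{1/2}}_F .
\]
The sum in the lemma is $\sum_{k<N}a_k^2$. By \eqref{eq_resolvent} and Lemma \ref{lem_energy_second},
\[
\sum_{k<N}a_k(t)^2 \le 2\Big(\frac{1}{1+t} - \frac{1}{B+t}\Big) \le 2\min\Big\{1, \frac1t, \frac{B}{t^2}\Big\}.
\]
The identity $X^{-1/2} = \pi^{-1}\int_0^\infty t^{-1/2}(X+tI)^{-1}dt$ gives $a_k \le \pi^{-1}\int_0^\infty t^{-1/2}a_k(t)\,dt$. By Minkowski's integral inequality,
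\[
\Big(\sum_{k<N}a_k^2\Big)^{1/2} \le \frac{\sqrt2}{\pi}\int_0^\infty\min\big\{t^{-1/2}, t^{-1}, \sqrt B\,t^{-3/2}\big\}\,dt = \frac{\sqrt2}{\pi}(4+\log B).
\]
The lemma follows because $2/\pi^2 \le 1/4$.
\end{proof}

We now bound the gradient in terms of $E_k$:
\begin{align*}
\nabla\psi(X_k) + X_k^{-1} - (1+\gamma)I
&\preceq \frac4s X_k^{-1/2}J_kX_k^{-1/2} \\
&= \frac4s\big(X_k^{-1/2} + \sqrt{\theta_k}X_k^{-1}\big)E_k\big(X_k^{-1/2} + \sqrt{\theta_k}X_k^{-1}\big) \\
&\preceq \frac8s X_k^{-1/2}E_kX_k^{-1/2} + \frac{16\theta_k}{s}\big(X_k^{-1} - X_{k+1}^{-1}\big).
\end{align*}
The first line uses $K_k \preceq \Pi_kK_k$, and the second uses the definition of $\Omega_k$. The third uses \eqref{eq_resolvent} with $t = 0$, after the inequality $(F+G)E_k(F+G) \preceq 2FE_kF + 2GE_kG$ for Hermitian $F$ and $G$.

Put $\Psi_k \coloneqq \ip{\bar X}{X_k^{-1}}$. This sequence is non-increasing, and $\Psi_1 = 1$. By \eqref{eq_majorant} and \eqref{eq_promise}, $\ip{\bar X}{\nabla\psi(X_k)} \ge 1 + 2\gamma$. Pairing the last display with $\bar X$ gives
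\[
\gamma + \Psi_k \le \frac{16\theta_k}{s}(\Psi_k - \Psi_{k+1}) + h_k, \qquad h_k \coloneqq \frac8s\ip{\bar X}{X_k^{-1/2}E_kX_k^{-1/2}}.
\]
By Lemma \ref{lem_log}, $\sum_{k<N}h_k \le 2(4+\log B)^2/s$.

For any $\theta > 0$, at most $R/\theta$ of the iterations $k < N$ have $\theta_k > \theta$. We count the others by Lemma \ref{lem_count} with $a = 1$ and $C = 16\theta/s$, and obtain
\[
N - 1 \le \frac R\theta + \frac{16\theta}{s}\log\Big(1+\frac2\gamma\Big) + \frac{4(4+\log B)^2}{s\gamma}.
\]
Minimizing over $\theta$ contradicts the definition of $N$. Thus the test is valid.

For $\delta \le 4$, we have $N = O(L\sqrt{d/\delta}\,\log(8/\delta) + L\delta^{-2}\log^2(8d/\delta))$. For $\delta > 4$, we have $N = O(L\sqrt d\,e^{-\delta/4} + L\log^2d)$, so these rounds cost $O(L\sqrt d)$ queries in total. Lemma \ref{lem_level} completes the proof.

\appendix

\section{Proof of Lemma \ref{lem_renyi}} \label{app_renyi}

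We use two known results.
\begin{enumerate}[(a)]
\item For a fixed matrix $K$, the function $\Upsilon_{r,z}(A) \coloneqq \tr[(K^*A^rK)^z]$ of $A \succ 0$ is concave if $0 < r \le 1$ and $0 < z \le 1/r$. It is convex if $-1 \le r < 0$ and $z > 0$. See \citet{CFL}.
\item A positive linear map with $\Phi(I) \succ 0$ satisfies $\Phi(A \,!\, B) \preceq \Phi(A) \,!\, \Phi(B)$ for $A, B \succ 0$, where $A \,!\, B = 2(A^{-1}+B^{-1})^{-1}$. This is due to Ando; see \citep[Section 4.1]{BhatiaPD}. Equivalently, $Y \mapsto \Phi(Y^{-1})^{-1}$ is concave in the semidefinite order.
\end{enumerate}

The function $F(\sigma) \coloneqq D(\rho\|\sigma)$ is differentiable, and $F(t\sigma) = F(\sigma) - \log t$. By (a) with $r = p$, it is quasi-convex. Lemma \ref{lem_homogeneous}, applied to $e^{-F}$, then shows that $F$ is convex. For the relative entropy, convexity follows from the operator concavity of the logarithm. Thus Assumption \ref{as_convex} holds.

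Let $\alpha \le 2$. By (a) with $r = -p$, the function $\tau \mapsto F(\tau^{-1})$ is quasi-concave; for $\alpha > 1$, we use $-pz = \alpha - 1 \le 1$. For the relative entropy, this function is concave. Lemma \ref{lem_homogeneous}, applied to $\tau \mapsto e^{F(\tau^{-1})}$, shows that $\tau \mapsto F(\tau^{-1})$ is concave and non-decreasing in all cases. Composing it with the map in (b) gives Assumption \ref{as_inverse}. Assumption \ref{as_onesided} then follows from Lemma \ref{lem_minorant}.

It remains to verify Assumption \ref{as_onesided} for sandwiched orders $\alpha > 2$. Let $s > 0$ and $0 \preceq \Delta \preceq sX$. Put $E = \Phi(\Delta)/s$ and $\sigma_t = \Phi(X) + tE$, so that $0 \preceq E \preceq \sigma_t$ for $t \ge 0$. Primes denote derivatives in $t$. For $\lambda \ge 0$, the resolvent $T = (\sigma_t + \lambda I)^{-1}$ satisfies
\[
0 \preceq -T' = TET \preceq T, \qquad T'' = 2TETET \preceq -2T' .
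\]
Since $p \in (-1,0)$, the matrix $\sigma_t^p$ is a positive multiple of $\int_0^\infty\lambda^pT\,d\lambda$. Let $A$ be the restriction of $\rho^{1/2}\sigma_t^p\rho^{1/2}$ to the support of $\rho$, and let $G = -A'$. Then $0 \preceq G \preceq A$ and $A'' \preceq 2G$.

Put $Q = \tr A^\alpha$. In an eigenbasis of $A$, with eigenvalues $a_i$, we have
\[
Q' = -\alpha\tr(A^{\alpha-1}G), \qquad
Q'' = \alpha\tr(A^{\alpha-1}A'') + \alpha\sum_{i,j}\lvert G_{ij}\rvert^2\,\frac{a_i^{\alpha-1} - a_j^{\alpha-1}}{a_i - a_j}.
\]
The divided difference is at most $\frac{\alpha-1}{2}(a_i^{\alpha-1}/a_j + a_j^{\alpha-1}/a_i)$. Indeed, by homogeneity we may take $a_i = e^u$ and $a_j = e^{-u}$, and
\[
\frac{\sinh((\alpha-1)u)}{\sinh u} \le (\alpha-1)\cosh((\alpha-1)u) \le (\alpha-1)\cosh(\alpha u).
\]
The double sum is therefore at most $(\alpha-1)\tr(A^{\alpha-1}GA^{-1}G)$. Since $GA^{-1}G \preceq G$, we conclude that $Q'' \le -LQ'$ with $L = \alpha+1$.

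Hence $-Q'(t) \ge -Q'(0)e^{-Lt}$. The function $\chi(t) \coloneqq \varphi(X + t\Delta/s)$ equals $Q(t)^{-1/(\alpha-1)}$, and $Q$ is non-increasing. It follows that $\chi'(t) \ge \chi'(0)e^{-Lt}$. Integrating over $[0,s]$ gives
\[
\varphi(X+\Delta) - \varphi(X) \ge \chi'(0)\,\frac{1 - e^{-Ls}}{L} \ge \frac{s\chi'(0)}{1+Ls} = \frac{\ip{\nabla\varphi(X)}{\Delta}}{1+Ls}.
\]

\section{Two Further Lower Bounds} \label{app_further}

\subsection{The Second-Order Condition of Chu and Li}

Let $f$ be a function on $(0,\infty)^d$ with $f(tx) = f(x) - \log t$. Put $F(u) = f(e^u)$, $w = -\nabla F$, and $C = \diag(w) - ww^\top$. In these coordinates, the condition of \citet{ChuLi} with parameters $0 \le \mu \le L$ reads
\begin{equation}
(\mu-1)C \preceq \nabla^2F \preceq (L-1)C . \label{eq_chu_li}
\end{equation}
They obtain error bounds logarithmic in $d$ when $L \le 1$ or $\mu \ge 1$. The next result shows that the condition gives no such bound when $\mu < 1 < L$.

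\begin{cor}
Let $\beta \in (0,1]$. Minimizing all functions that satisfy \eqref{eq_chu_li} with $(\mu,L) = (1-\beta,1+\beta)$ over the simplex to error $1$ requires $\Omega(d^{\beta/(2+\beta)})$ deterministic queries.
\end{cor}

\begin{proof}
Let $f$ be an objective of \eqref{eq_problem} for the Petz divergence of order two. By Lemmas \ref{lem_renyi} and \ref{lem_homogeneous}, both $e^{-f(x)}$ and $e^{f(1/x)}$ are concave. Computing their Hessians shows that $-C \preceq \nabla^2F \preceq C$. Hence $f_\beta(x) \coloneqq f(x^\beta)/\beta$ satisfies \eqref{eq_chu_li} with the stated parameters.

A query to $f_\beta$ is simulated by one query to $f$, so we may take $f$ from the proof of Theorem \ref{thm_lower}. Every $x$ in the simplex has $\norm{x^\beta}_1 \le d^{1-\beta}$. The point $\bar x$ in Step 5 of that proof satisfies $\bar x^\beta = k^{1-\beta}\bar x$. The error for $f_\beta$ after $k \le \sqrt d/2$ queries is therefore at least
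\[
\frac1\beta\Big(\log\frac{d}{17k^3} - (1-\beta)\log\frac dk\Big) = \frac1\beta\log\frac{d^\beta}{17k^{2+\beta}}. \qedhere
\]
\end{proof}

\subsection{Reweighted Least Squares}

Consider minimizing $\norm{z}_q$ over an unknown affine subspace $\mathcal{Z} \subseteq \mathbb{R}^d$. A query consists of positive weights $x$. The answer is the minimizer of $\norm{z}_x^2 \coloneqq \sum_ix_iz_i^2$ over $\mathcal{Z}$. The algorithm must output a point of $\mathcal{Z}$.

\begin{thm} \label{thm_regression}
Let $q \in (2,\infty]$. The worst-case approximation factor of a deterministic algorithm that makes $k$ queries is at least
\[
\frac{d^{1/2-1/q}}{16\,k^{3/2-1/q}\sqrt{\log(2d)}} .
\]
\end{thm}

For $q = \infty$, a constant factor thus requires $\Omega((d/\log d)^{1/3})$ queries, while the method of \citet{EneVladu} uses $\tilde O(d^{1/3})$. For finite $q$, it requires $\tilde\Omega(d^{(q-2)/(3q-2)})$ queries. This is the exponent in the iteration bound of \citet{Adil}.

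\begin{proof}
Put $B \coloneqq 8\sqrt{k\log(2d)/d}$. The claimed factor equals $(k/d)^{1/q}/(2kB)$. We may assume that it is at least one, so that $kB \le 1/2$ and $d \ge 8k^2$.

At step $t$, the adversary chooses vectors $v_t, \xi_t \in \mathbb{R}^d$. Starting from $y_0 = 0$, it sets
\[
y_t \coloneqq y_{t-1} + \xi_t, \qquad w_t \coloneqq v_t + \xi_t + 2y_{t-1}.
\]
It answers the query $x_t$ with the minimizer $z_t$ of $\norm{\cdot}_{x_t}$ over $\aff\{w_1,\ldots,w_t\}$.

Both $v_t$ and $\xi_t$ are taken from a subspace $\mathcal{L}_t$ of codimension at most $2k$. It consists of the vectors that are $x_s$-orthogonal to $z_s$ for each $s < t$, and $x_t$-orthogonal to $w_1,\ldots,w_{t-1}$ and $y_{t-1}$. Let $m$ be a median of the entries of $x_t$.

To define $v_t$, choose $4k$ coordinates of weight at most $m$ that were not chosen at earlier steps. As in Step 1 of the proof of Theorem \ref{thm_lower}, there is $v_t \in \mathcal{L}_t$ supported on them with $\norm{v_t}_2^2 \le 2$ and $v_t(i_t) = 1$ for some $i_t$. Then $\norm{v_t}_{x_t}^2 \le 2m$.

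To define $\xi_t$, take a vertex of $\mathcal{L}_t \cap [-1,1]^d$. It has at least $d - 2k$ entries equal to $\pm1$, so its squared $x_t$-norm is at least $m(d/2 - 2k) \ge md/4$. Rescaling it gives $\xi_t$ with $\norm{\xi_t}_{x_t} = \norm{v_t}_{x_t}$ and $\norm{\xi_t}_\infty \le a \coloneqq \sqrt{8/d}$. Put $\tau \coloneqq a^{-1}\sqrt{2\log(2d)/k}$. By averaging over the two signs of $\xi_t$, we can choose the sign so that
\[
\sum_i\cosh(\tau y_t(i)) \le \cosh(\tau a)\sum_i\cosh(\tau y_{t-1}(i)).
\]
Then $\norm{y_t}_\infty \le \log(2d)/\tau + k\tau a^2/2 = B/2$ for all $t \le k$.

Finally, put $v_{k+1} = \xi_{k+1} = 0$, so that $w_{k+1} = 2y_k$. Define
\[
\mathcal{Z}_0 \coloneqq \aff\{w_1,\ldots,w_k\}, \qquad \mathcal{Z}_1 \coloneqq \aff\{w_1,\ldots,w_{k+1}\}.
\]
We have $w_{t+1} - w_t = (v_{t+1} + \xi_{t+1}) + (\xi_t - v_t)$. For $j > s$, both $v_j$ and $\xi_j$ are $x_s$-orthogonal to $z_s$. The vector $\xi_s - v_s$ lies in $\mathcal{L}_s$, and it is $x_s$-orthogonal to $v_s + \xi_s$ because the two norms agree. It is therefore $x_s$-orthogonal to $w_1,\ldots,w_s$, and hence to $z_s$. Thus $z_s$ is $x_s$-orthogonal to $w_{t+1} - w_t$ for all $t \ge s$, and the answers are correct for both $\mathcal{Z}_0$ and $\mathcal{Z}_1$.

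The algorithm outputs the same point $z$ on both instances, so $z = \sum_{t \le k}\lambda_tw_t$ with $\sum_t\lambda_t = 1$. Since $w_t = v_t + y_t + y_{t-1}$, we have $\lvert z(i_t) - \lambda_t\rvert \le B\norm{\lambda}_1$ for each $t$. Using $1 \le \norm{\lambda}_1 \le k^{1-1/q}\norm{\lambda}_q$, we obtain
\[
\norm{z}_q \ge (1 - kB)\norm{\lambda}_q \ge k^{1/q-1}/2 .
\]
The optimal value on $\mathcal{Z}_1$ is at most $\norm{w_{k+1}}_q \le d^{1/q}B$. Dividing the two bounds proves the theorem.
\end{proof}

\end{document}
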